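\documentclass[11pt,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, mathtools, bbm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\proj}{proj}
\newcommand{\1}{\mathbbm{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cm}{\mathsf{c}}

\begin{document}
\title{A sharp Glivenko--Cantelli theorem for $f$-divergence}
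\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly when the empirical measure converges almost surely to the true distribution in $f$-divergence over a class of sets. The criterion covers every $f$, every distribution, and every class satisfying a standard measurability condition. It adds to the classical Glivenko--Cantelli property a moment condition on the depth of a sample point and, if $f(0)=\infty$, a gap condition. Over rays, with $f(0)<\infty$, convergence holds for all distributions if and only if $\int_1^\infty t^{-2}\log^+ f(t)\,\d t<\infty$. This corrects and extends a theorem of Wang and Lim. We also find the exact almost sure rate over rays: for atomless distributions the divergence is asymptotic to $f''(1)(\log n)/(2n)$ if and only if $\int_1^\infty t^{-3}f(t)\,\d t<\infty$. The Kullback--Leibler divergence passes this second test and the $\chi^2$-divergence fails it.
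\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\nu_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ with distribution $\nu$. The Glivenko--Cantelli theorem says that
\begin{equation}\label{eq:GC}
\sup_{A\in\cC}\,\bigl(\nu_n(A)-\nu(A)\bigr)\to0\quad\text{almost surely}
\end{equation}
when $\cC$ is the class $\cR$ of rays, which consists of $\varnothing$, $\mathbb{R}$, and the intervals $(-\infty,a)$ and $(-\infty,a]$. Vapnik and Chervonenkis \cite{VC} extended it to classes of finite \textsc{vc}-dimension. The quantity in \eqref{eq:GC} is the total variation distance restricted to $\cC$. Much of statistics measures error in Kullback--Leibler, $\chi^2$, or Hellinger divergence instead, so one would like a version of \eqref{eq:GC} for a general $f$-divergence.

Wang and Lim \cite{WL} found a way to formulate one. Let $G(\cC)$ be the set of $g\in L^2(\nu)$ all of whose superlevel sets $\{g>r\}$ lie in $\cC$. When this is a closed convex cone, as it is for rays, they project the Radon--Nikodym derivative onto it and set
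\begin{equation}\label{eq:WL}
\D_f^\cC(\mu\Vert\nu)=\int f\Bigl(\proj_{G(\cC)}\frac{\d\mu}{\d\nu}\Bigr)\,\d\nu .
\end{equation}
Their main result \cite[Theorems~5.2 and 5.4]{WL} states that $\D_f^\cR(\nu_n\Vert\nu)$ and $\D_f^\cR(\nu\Vert\nu_n)$ tend to zero almost surely, for every convex $f:[0,\infty)\to\mathbb{R}$ that vanishes and is strictly convex at $1$. In \cite[Theorem~6.4]{WL} the same is stated for what they call pre-Glivenko--Cantelli classes of finite \textsc{vc}-dimension.

Two restrictions underlie these statements. First, \eqref{eq:WL} gives a meaning to $\D_f^\cR(\nu_n\Vert\nu)$ only when $\nu_n\ll\nu$, so $\nu$ must be discrete. Second, the proof relies on \cite[Proposition~5.1]{WL}, where $\d\nu_n/\d\nu$ is assumed to be bounded uniformly in $n$. As we note after Lemma~\ref{lem:BC}, this forces $\nu$ to have finite support. The second assumption cannot simply be dropped.

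\begin{example}\label{ex:counter}
Let $\nu(\{-k\})=2^{-k}$ for $k\ge1$ and let $f(t)=e^{t-1}-t$. Each $\d\nu_n/\d\nu$ is bounded, so \eqref{eq:WL} applies. The ray $(-\infty,X_n]$ has empirical measure at least $1/n$. If its $\nu$-measure $u_n$ is at most $1/n$, then \cite[Corollary~3.13]{WL} and Jensen's inequality on this ray give $\D_f^\cR(\nu_n\Vert\nu)\ge u_nf(1/(nu_n))$. Since $\PP(u_n\le s)\ge s/2$ for $s\le1$, the second Borel--Cantelli lemma shows that $u_n\le1/(2n\log n)$ infinitely often. At those times the divergence is at least $f(2\log n)/(2n\log n)$. Hence $\limsup_n\D_f^\cR(\nu_n\Vert\nu)=\infty$ almost surely.
\end{example}

So the answer depends on $f$, and we are left with the following.

\begin{question}\label{q}
For which $f$, $\cC$, and $\nu$ does $\D_f^\cC(\nu_n\Vert\nu)$ tend to zero almost surely? Over rays, how fast does it do so?
\end{question}

In Section~\ref{sec:def} we extend \eqref{eq:WL} to all classes and all pairs of probability measures, so that the question makes sense in general. Its answer involves the \emph{depth} $\delta(x)=\inf\{\nu(A):x\in A\in\cC\}$. Suppose that $f(0)<\infty$. If $f$ grows at most linearly, then convergence is equivalent to \eqref{eq:GC}. Otherwise it is equivalent to \eqref{eq:GC} together with
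\begin{equation}\label{eq:moment}
\int\frac{\d\nu}{\delta\cdot f^{-1}(1/\delta)}<\infty .
\end{equation}
This is our main result, Theorem~\ref{thm:main}, which also covers $f(0)=\infty$. Theorem~\ref{thm:reverse} treats the opposite order of the arguments. For the Kullback--Leibler divergence, \eqref{eq:moment} says that $\log(1/\delta)$ is integrable, and for $\chi^2$ that $\delta^{-1/2}$ is. The proof rests on two matching deterministic bounds, established in Section~\ref{sec:prop}.

For rays and atomless $\nu$, condition \eqref{eq:moment} becomes $\int_1^\infty t^{-2}\log^+f(t)\,\d t<\infty$, and this test suffices for every $\nu$. In Section~\ref{sec:VC} we show that the same test repairs \cite[Theorem~6.4]{WL}, and we work out the criterion for orthants, half-spaces, and countable alphabets. In Section~\ref{sec:rate} we answer the second half of Question~\ref{q}: if $\nu$ is atomless, $f(0)<\infty$, and $f''(1)$ exists, then
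\begin{equation}\label{eq:introrate}
\frac{n}{\log n}\,\D_f^\cR(\nu_n\Vert\nu)\to\frac{f''(1)}{2}\ \text{ almost surely}
\quad\Longleftrightarrow\quad\int_1^\infty\frac{f(t)}{t^3}\,\d t<\infty .
\end{equation}

Our definition borrows a known device. An $f$-divergence is a mixture of hockey-stick divergences \cite{LV,SV}, and Hirche and Tomamichel \cite{HT} used such mixtures to define quantum $f$-divergences; see \cite{HMT} for a general treatment. We do the same with the hockey-stick divergences restricted to $\cC$. Condition \eqref{eq:moment} is in the tradition of the weighted Glivenko--Cantelli theorem of Lai and Wellner \cite{Lai,Wellner} and of the integrable envelope condition for classes of functions \cite{Talagrand}. Related conditions govern the consistency of the Berk--Jones statistic and its power-divergence variants on the line \cite{JW}. The measure of the set $\{\delta<u\}$ is the basic quantity in Alexander's study of weighted empirical processes \cite{Alexander}.

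The closest predecessors of \eqref{eq:introrate} concern the Grenander estimator, of which $\D_f^\cR(\nu_n\Vert\nu)$ is an integral functional when $\nu$ is uniform. Groeneboom and Pyke \cite{GP} proved a central limit theorem for the quadratic functional. Mukherjee and Sen \cite{MS} and Groeneboom \cite{Groeneboom} extended it to other smooth functionals, including the entropy. The constant in \eqref{eq:introrate} is therefore known as a limit in probability. What we add is the almost sure statement and the test for it, which fails in the very case treated in \cite{GP}.

\section{Notations and terminologies}\label{sec:not}

\subsection{Functions}
We write $x_+=\max\{x,0\}$ and $\log^+x=\log\max\{x,1\}$. Derivatives of convex functions are right derivatives. Let $\cF$ be the set of convex $f:(0,\infty)\to\mathbb{R}$ that are not affine on any neighborhood of $1$ and satisfy $f(1)=f'(1)=0$. The condition $f'(1)=0$ is only a normalization, since adding a multiple of $t-1$ to $f$ changes no divergence, and we impose it tacitly. The limits $f(0)$ and $f'(\infty)$ may be infinite. We call $f$ \emph{superlinear} if $f'(\infty)=\infty$. Up to normalization, the functions considered in \cite{WL} are those with $f(0)<\infty$.

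Let $m_f$ be the measure on $(0,\infty)$ with $m_f((s,t])=f'(t)-f'(s)$. It charges every neighborhood of $1$, and Taylor's formula reads
\begin{equation}\label{eq:taylor}
f(t)=\int_{(0,1]}(\gamma-t)_+\,\d m_f(\gamma)+\int_{(1,\infty)}(t-\gamma)_+\,\d m_f(\gamma),\qquad t\ge0 .
\end{equation}
In particular,
\begin{equation}\label{eq:ends}
f(0)=\int_{(0,1]}\gamma\,\d m_f(\gamma),\qquad f'(\infty)=m_f((1,\infty)).
\end{equation}
For superlinear $f$ and $y>0$, we let $f^{-1}(y)$ be the unique $t>1$ with $f(t)=y$.

\subsection{Classes}
Throughout, $\mu$ and $\nu$ are probability measures on a measurable space $(\cX,\cB)$. A \emph{class} is a collection $\cC\subseteq\cB$ containing $\varnothing$ and $\cX$. In examples we adjoin these two sets without comment. We write $\cC^\cm=\{A^\cm:A\in\cC\}$.

To avoid questions of measurability, we assume from now on that every class is \emph{separable}: there is a countable $\cC_0\subseteq\cC$ such that each $\1_A$, $A\in\cC$, is the pointwise limit of a sequence of indicators of sets in $\cC_0$. By dominated convergence, the suprema and infima in \eqref{eq:GC}, \eqref{eq:H}, and \eqref{eq:depth} may then be taken over $\cC_0$. Rays, orthants, closed half-spaces, and the power set of a countable set are all separable.

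\subsection{Samples}
The variables $X_1,X_2,\dots$ are independent with distribution $\nu$, and $\nu_n(A)=n^{-1}\sum_{i\le n}\1_A(X_i)$. We will use a standard consequence of the second Borel--Cantelli lemma.

\begin{lemma}\label{lem:BC}
If $Y_1,Y_2,\dots$ are independent and identically distributed in $[0,\infty]$ with $\E Y_1=\infty$, then $\limsup_nY_n/n=\infty$ almost surely.
\end{lemma}

For instance, on $\mathbb{R}$ the variable $Y_n=1/\nu(\{X_n\})$ has finite mean only if $\nu$ has finite support. Since $\d\nu_n/\d\nu$ is at least $Y_n/n$ at $X_n$, this is the only case in which these derivatives stay bounded.

We reserve $U_1,U_2,\dots$ for independent uniform variables on $(0,1)$ and $F_n$ for their empirical distribution function. If $\nu$ is a measure on $\mathbb{R}$ with distribution function $F$, we take $X_i=\inf\{x:F(x)\ge U_i\}$, so that
\begin{equation}\label{eq:coupling}
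\nu_n((-\infty,x])=F_n(F(x)).
\end{equation}
Then $F(X_i)\ge U_i$, with equality if $\nu$ is atomless. A theorem of Daniels \cite{Daniels} states that
\begin{equation}\label{eq:daniels}
\PP\bigl(F_n(t)>\gamma t\text{ for some }t\in[0,1]\bigr)=1/\gamma,\qquad\gamma\ge1,\ n\ge1 .
\end{equation}

\section{$f$-divergence over a class of sets}\label{sec:def}

The aim of this section is to rewrite \eqref{eq:WL} in a form that involves neither a projection nor a Radon--Nikodym derivative. For $\gamma>0$, the hockey-stick divergence over $\cC$ is
\begin{equation}\label{eq:H}
H_\gamma^\cC(\mu\Vert\nu)\coloneqq\sup_{A\in\cC}\,\bigl(\mu(A)-\gamma\nu(A)\bigr)-(1-\gamma)_+ .
\end{equation}
We abbreviate it to $H_\gamma$ when the arguments are clear. It is continuous in $\gamma$, and it is nonnegative because $\varnothing,\cX\in\cC$. Passing to complements gives
\begin{equation}\label{eq:Hlow}
H_\gamma=\sup_{A\in\cC}\,\bigl(\gamma\nu(A^\cm)-\mu(A^\cm)\bigr),\qquad\gamma\le1 .
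\end{equation}

\begin{lemma}\label{lem:H}
The function $H_\gamma/\gamma$ is nondecreasing on $(0,1]$, and $H_\gamma$ is nonincreasing on $[1,\infty)$. Moreover,
\[
H_1-\lvert\gamma-1\rvert\le H_\gamma\le\min\{\gamma,1\}H_1 .
\]
\end{lemma}

\begin{proof}
The monotonicity is visible in \eqref{eq:H} and \eqref{eq:Hlow}, and it implies the upper bound. For the lower bound, note that replacing $\gamma$ by $1$ changes each term in either supremum by at most $\lvert\gamma-1\rvert$.
\end{proof}

The next result says that these numbers determine the distribution of the projection in \eqref{eq:WL}. The argument is familiar from isotonic regression \cite{Brunk}.

\begin{proposition}[Projection]\label{prop:proj}
Suppose that $G(\cC)$ is a closed convex cone in $L^2(\nu)$, that $\mu\ll\nu$, and that $g=\d\mu/\d\nu\in L^2(\nu)$. Then $\rho=\proj_{G(\cC)}g$ is a probability density with respect to $\nu$, and
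\begin{equation}\label{eq:rho}
\sup_{A\in\cC}\,\bigl(\mu(A)-\gamma\nu(A)\bigr)=\int(\rho-\gamma)_+\,\d\nu,\qquad\gamma\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
The projection onto a closed convex cone satisfies $\langle g-\rho,\rho\rangle=0$ and $\langle g-\rho,h\rangle\le0$ for all $h\in G(\cC)$. Taking $h=\pm1$ gives $\int\rho\,\d\nu=1$. Taking $h=\1_A$ gives $\mu(A)\le\int_A\rho\,\d\nu$ for $A\in\cC$, and hence ``$\le$'' in \eqref{eq:rho}.

Let $\varphi(t)=\min\{(t-\gamma)_+,\varepsilon\}$. Both $\varphi(t)$ and $t-\varphi(t)$ are continuous and nondecreasing, so $\varphi(\rho)$ and $\rho-\varphi(\rho)$ lie in $G(\cC)$. Their inner products with $g-\rho$ are nonpositive and sum to zero, so $\langle g-\rho,\varphi(\rho)\rangle=0$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get $\mu(A)=\int_A\rho\,\d\nu$ for $A=\{\rho>\gamma\}\in\cC$. This proves \eqref{eq:rho}. At $\gamma=0$ it reads $\int\rho_+\,\d\nu=1$, whence $\rho\ge0$.
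\end{proof}

\begin{definition}[$f$-divergence over a class]\label{def:D}
For $f\in\cF$, a class $\cC$, and probability measures $\mu$ and $\nu$, let
\[
\D_f^\cC(\mu\Vert\nu)\coloneqq\int_{(0,\infty)}H_\gamma^\cC(\mu\Vert\nu)\,\d m_f(\gamma)\in[0,\infty].
\]
\end{definition}

\begin{theorem}[Agreement with earlier definitions]\label{thm:agree}
Let $f\in\cF$.
\begin{enumerate}[\upshape (a)]
\item For total variation, $\D_f^\cC(\mu\Vert\nu)=\sup_{A\in\cC}(\mu(A)-\nu(A))$.
\item If $\d\mu=g\,\d\nu+\d\mu_s$ with $\mu_s\perp\nu$, then $\D_f^\cB(\mu\Vert\nu)=\int f(g)\,\d\nu+f'(\infty)\mu_s(\cX)$, which is the usual $f$-divergence $\D_f(\mu\Vert\nu)$.
\item Under the hypotheses of Proposition~\ref{prop:proj}, Definition~\ref{def:D} agrees with \eqref{eq:WL}.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), $m_f$ is the unit mass at $1$. In (b), $H_\gamma$ equals $\int(\gamma-g)_+\,\d\nu$ for $\gamma\le1$ and $\int(g-\gamma)_+\,\d\nu+\mu_s(\cX)$ for $\gamma>1$, so the claim follows from \eqref{eq:taylor}, \eqref{eq:ends}, and Tonelli's theorem. In (c), the same formulas hold with $\rho$ in place of $g$ and $\mu_s=0$, by Proposition~\ref{prop:proj}.
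\end{proof}

\section{Properties of the $f$-divergences over a class}\label{sec:prop}

We first record that exchanging the two measures leads to a divergence of the same kind. For $f\in\cF$, let $\check f\in\cF$ be the normalization of $tf(1/t)$. Then $\check f(0)=\infty$ if and only if $f$ is superlinear, and $\check f$ is superlinear if and only if $f(0)=\infty$.

\begin{proposition}[Reversal]\label{prop:rev}
$\D_f^\cC(\nu\Vert\mu)=\D_{\check f}^{\cC^\cm}(\mu\Vert\nu)$.
\end{proposition}

\begin{proof}
Passing to complements in \eqref{eq:H} gives $H_\gamma^\cC(\nu\Vert\mu)=\gamma H_{1/\gamma}^{\cC^\cm}(\mu\Vert\nu)$. Also $t(1/t-\gamma)_+=\gamma(1/\gamma-t)_+$ and $t(\gamma-1/t)_+=\gamma(t-1/\gamma)_+$. So \eqref{eq:taylor} shows that $m_{\check f}$ is the image of $\gamma\,\d m_f(\gamma)$ under $\gamma\mapsto1/\gamma$.
\end{proof}

By Lemma~\ref{lem:H}, total variation over $\cC$ controls the contribution of any compact range of $\gamma$ to the divergence. We now identify the quantity that controls large $\gamma$.

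\begin{definition}[Depth and weight]
The \emph{depth} of $x\in\cX$ with respect to $\cC$ and $\nu$ is
\begin{equation}\label{eq:depth}
\delta(x)=\delta_\cC(x)\coloneqq\inf\{\nu(A):x\in A\in\cC\}.
\end{equation}
For superlinear $f\in\cF$, the \emph{weight} of $x$ is $W(x)\coloneqq w_f(\delta(x))$, where $w_f(0)\coloneqq\infty$ and
\[
w_f(u)\coloneqq\frac{1}{uf^{-1}(1/u)},\qquad0<u\le1 .
\]
\end{definition}

For half-spaces $\delta$ is Tukey's depth, and the general notion appears in \cite{ZS}. If $t=f^{-1}(1/u)$, then $w_f(u)=f(t)/t$ and $uw_f(u)=1/t$. So $w_f$ is nonincreasing, and \eqref{eq:taylor} gives the identity
\begin{equation}\label{eq:key}
\int_{(1,\infty)}\bigl(1-\gamma uw_f(u)\bigr)_+\,\d m_f(\gamma)=w_f(u),\qquad0<u\le1 .
\end{equation}
Both of the following bounds come from \eqref{eq:key}. Neither involves the size of $\cC$.

\begin{proposition}[Upper bound]\label{prop:upper}
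Let $f\in\cF$ be superlinear, $K\ge1$, and $S=\{\delta<1/K\}$. If $\int_SW\,\d\mu\le1$, then
\[
\int_{(K,\infty)}H_\gamma^\cC(\mu\Vert\nu)\,\d m_f(\gamma)\le\int_SW\,\d\mu .
\]
\end{proposition}

\begin{proof}
The hypothesis implies that $\delta>0$ holds $\mu$-almost everywhere. Let $\gamma>K$ and let $A\in\cC$ satisfy $\mu(A)>\gamma\nu(A)$. On $A$ we have $\delta\le\nu(A)<1/K$. Thus $A\subseteq S$ and
\[
\int_A\delta W\,\d\mu\le\nu(A)\int_SW\,\d\mu\le\nu(A).
\]
It follows that $\mu(A)-\gamma\nu(A)\le\int_A(1-\gamma\delta W)\,\d\mu$. Taking the supremum over $A$, we obtain
\[
H_\gamma\le\int_S(1-\gamma\delta W)_+\,\d\mu .
\]
Now integrate with respect to $m_f$ and apply \eqref{eq:key}.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $f\in\cF$ be superlinear. If $W(X_n)\ge n$, then
\[
\D_f^\cC(\nu_n\Vert\nu)\ge W(X_n)/n .
\]
\end{proposition}

\begin{proof}
Let $u=\delta(X_n)$. Every set containing $X_n$ has empirical measure at least $1/n$, so $nH_\gamma\ge(1-\gamma un)_+$ for $\gamma>1$. If $u=0$, the divergence is infinite by \eqref{eq:ends}. Otherwise $(1-\gamma un)_+\ge(1-\gamma uw_f(u))_+$, and we apply \eqref{eq:key}.
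\end{proof}

\section{Glivenko--Cantelli theorem for $f$-divergences over a class}\label{sec:GC}

We can now answer the first half of Question~\ref{q}. The three conditions below correspond to moderate, large, and small values of $\gamma$.

\begin{theorem}[Glivenko--Cantelli criterion I]\label{thm:main}
Let $f\in\cF$, let $\cC$ be a separable class, and let $\nu$ be a probability measure. Then $\D_f^\cC(\nu_n\Vert\nu)\to0$ almost surely if and only if all of the following hold:
\begin{enumerate}[\upshape (i)]
\item\label{it:gc} $\sup_{A\in\cC}(\nu_n(A)-\nu(A))\to0$ almost surely;
\item\label{it:mom} $f'(\infty)<\infty$, or $\int w_f(\delta_\cC)\,\d\nu<\infty$;
\item\label{it:gap} $f(0)<\infty$, or $\sup\{\nu(A):A\in\cC,\ \nu(A)<1\}<1$.
\end{enumerate}
If \ref{it:mom} fails, then almost surely $\limsup_n\D_f^\cC(\nu_n\Vert\nu)=\infty$. If \ref{it:gap} fails, then almost surely $\D_f^\cC(\nu_n\Vert\nu)=\infty$ for every $n$.
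\end{theorem}

\begin{proof}
Write $H_{n,\gamma}=H_\gamma^\cC(\nu_n\Vert\nu)$, so that \ref{it:gc} says $H_{n,1}\to0$. All limits are almost sure.

\textsc{Sufficiency:} Fix an integer $K\ge1$ and split the integral in Definition~\ref{def:D} at $1/2$ and $K$. By Lemma~\ref{lem:H}, the integral over $(1/2,K]$ is at most $m_f((1/2,K])H_{n,1}$, which tends to zero.

If $f(0)<\infty$, the integral over $(0,1/2]$ is at most $f(0)H_{n,1}$ by Lemma~\ref{lem:H} and \eqref{eq:ends}. If $f(0)=\infty$, then \ref{it:gap} provides $b>0$ such that each $\nu(A^\cm)$ is either zero or at least $b$. By \eqref{eq:Hlow}, $H_{n,\gamma}\le(H_{n,1}-b/2)_+$ for $\gamma\le1/2$, so this integral vanishes for large $n$.

If $f'(\infty)<\infty$, the integral over $(K,\infty)$ is at most $f'(\infty)H_{n,1}$ and we are done. Otherwise $W$ is $\nu$-integrable. In particular $\nu(\delta=0)=0$, and so $r_K\coloneqq\int_{\{\delta<1/K\}}W\,\d\nu\to0$ as $K\to\infty$. By the strong law of large numbers, $\int_{\{\delta<1/K\}}W\,\d\nu_n\to r_K$. When $r_K<1$, Proposition~\ref{prop:upper} therefore applies to $\mu=\nu_n$ for all large $n$, and
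\[
\limsup_{n\to\infty}\D_f^\cC(\nu_n\Vert\nu)\le r_K .
\]
It remains to let $K\to\infty$.

\textsc{Necessity:} Let $0<\varepsilon<1$. If $H_{n,1}\ge2\varepsilon$, then Lemma~\ref{lem:H} bounds the divergence below by $\varepsilon\,m_f([1-\varepsilon,1+\varepsilon])>0$. Hence convergence implies \ref{it:gc}.

If \ref{it:mom} fails, then $\limsup_nW(X_n)/n=\infty$ by Lemma~\ref{lem:BC}. Proposition~\ref{prop:lower} gives $\limsup_n\D_f^\cC(\nu_n\Vert\nu)=\infty$.

If \ref{it:gap} fails, choose $A_k\in\cC$ with $\nu(A_k)<1$ and $\nu(A_k)\to1$. For fixed $n$, the probability that $\nu_n(A_k^\cm)=0$ for some $k$ is at least $\sup_k\nu(A_k)^n=1$. For such a $k$, \eqref{eq:Hlow} gives $H_{n,\gamma}\ge\gamma\nu(A_k^\cm)$ on $(0,1]$. By \eqref{eq:ends}, the divergence is at least $f(0)\nu(A_k^\cm)=\infty$.
\end{proof}

The criterion does not hinge on our particular extension of \eqref{eq:WL}. Each lower bound in the proof is obtained from single sets $A\in\cC$ by monotone convergence. So the theorem holds for any statistic lying between $\sup_{A\in\cC}\D_f^{\{\varnothing,A,\cX\}}(\nu_n\Vert\nu)$ and $\D_f^\cC(\nu_n\Vert\nu)$.

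Applying Theorem~\ref{thm:main} to $\check f$ and $\cC^\cm$, and using Proposition~\ref{prop:rev}, we obtain the reverse direction.

\begin{theorem}[Glivenko--Cantelli criterion II]\label{thm:reverse}
In the setting of Theorem~\ref{thm:main}, $\D_f^\cC(\nu\Vert\nu_n)\to0$ almost surely if and only if all of the following hold:
\begin{enumerate}[\upshape (i)]
\item $\sup_{A\in\cC}(\nu(A)-\nu_n(A))\to0$ almost surely;
\item $f(0)<\infty$, or $\int w_{\check f}(\delta_{\cC^\cm})\,\d\nu<\infty$;
\item $f'(\infty)<\infty$, or $\inf\{\nu(A):A\in\cC,\ \nu(A)>0\}>0$.
\end{enumerate}
\end{theorem}

To make the moment condition explicit, we set
\[
I_d(f)\coloneqq\int_1^\infty\frac{(\log^+f(t))^d}{t^2}\,\d t,\qquad d=1,2,\dots.
\]
These integrals are finite whenever $f'(\infty)<\infty$.

\begin{lemma}\label{lem:test}
If $f\in\cF$ is superlinear, then $\E\,w_f(U_1\cdots U_d)=I_d(f)/d!$.
\end{lemma}

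\begin{proof}
The variable $-\log(U_1\cdots U_d)$ has density $s^{d-1}e^{-s}/(d-1)!$ on $(0,\infty)$, and
\[
e^{-s}w_f(e^{-s})=\frac1{f^{-1}(e^s)}=\int_1^\infty\1_{\{s<\log^+f(t)\}}\frac{\d t}{t^2}.
\]
Multiply by $s^{d-1}/(d-1)!$ and integrate in $s$ first.
\end{proof}

\begin{corollary}[Glivenko--Cantelli theorem over rays]\label{cor:rays}
Let $f\in\cF$ with $f(0)<\infty$.
\begin{enumerate}[\upshape (a)]
\item If $I_1(f)<\infty$, then $\D_f^\cR(\nu_n\Vert\nu)\to0$ almost surely for every $\nu$.
\item If $I_1(f)=\infty$, then $\limsup_n\D_f^\cR(\nu_n\Vert\nu)=\infty$ almost surely for every atomless $\nu$, and also for the discrete $\nu$ of Example~\ref{ex:counter}.
\item In either case, $\D_f^\cR(\nu_n\Vert\nu)\to0$ in probability for every $\nu$.
\item $\D_f^\cR(\nu\Vert\nu_n)\to0$ almost surely if and only if $f'(\infty)<\infty$ or the support of $\nu$ has a least point that is an atom.
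\end{enumerate}
\end{corollary}

\begin{proof}
Condition (i) of both theorems is the classical Glivenko--Cantelli theorem. So (d) follows from Theorem~\ref{thm:reverse}, and in (a) and (b) we may assume that $f$ is superlinear. The depth is the distribution function $F$, so $\delta(X_1)\ge U_1$. By Lemma~\ref{lem:test}, $\int W\,\d\nu\le I_1(f)$, with equality when $\nu$ is atomless. In Example~\ref{ex:counter} we have $\delta(X_1)\le2U_1$, so
\begin{equation}\label{eq:geom}
\int W\,\d\nu=\sum_{k\ge1}2^{-k}w_f(2^{1-k})\ge\int_0^{1/2}w_f(2u)\,\d u=\frac{I_1(f)}2 .
\end{equation}
Theorem~\ref{thm:main} now gives (a) and (b). For (c), \eqref{eq:coupling} and \eqref{eq:daniels} show that $H_{n,K}=0$ with probability at least $1-1/K$. On this event the divergence is at most $(f(0)+f'(K))H_{n,1}$ by Lemma~\ref{lem:H}. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Vapnik--Chervonenkis theory for $f$-divergence}\label{sec:VC}

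In this section $f(0)<\infty$. A separable class of finite \textsc{vc}-dimension satisfies \eqref{eq:GC} for every $\nu$ \cite{VC}, so only the depth remains to be examined.

We begin with the setting of \cite[Theorem~6.4]{WL}, where $G(\cC)$ is a convex cone. Since $A\cup B=\{\1_A+\1_B>0\}$, such a class is closed under finite unions up to $\nu$-null sets, and this is all that we need. The minimal cover argument below is a relative of Hanneke and Yang's bound on the disagreement coefficient \cite{HY}.

\begin{lemma}\label{lem:union}
If $\cC$ has \textsc{vc}-dimension $d<\infty$ and is closed under finite unions up to $\nu$-null sets, then $\nu(\delta<u)\le du$ for all $u>0$.
\end{lemma}

\begin{proof}
The set $\{\delta<u\}$ is the union of the countably many $A\in\cC_0$ with $\nu(A)<u$. So it suffices to bound the measure of a finite union $A_1\cup\dots\cup A_k$ of such sets. After discarding sets one at a time without changing this measure, we may assume that each $B_i=A_i\setminus\bigcup_{j\ne i}A_j$ has positive measure. For each $J\subseteq\{1,\dots,k\}$, some member of $\cC$ agrees with $\bigcup_{j\in J}A_j$ outside a null set. Choose $x_i\in B_i$ outside these finitely many null sets. Then $\cC$ shatters $\{x_1,\dots,x_k\}$, so $k\le d$ and the union has measure at most $du$.
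\end{proof}

\begin{theorem}[Vapnik--Chervonenkis theorem with an integral test]\label{thm:VC}
Let $f\in\cF$ with $f(0)<\infty$, and let $\cC$ be a separable class.
\begin{enumerate}[\upshape (a)]
\item If $I_1(f)<\infty$ and the hypotheses of Lemma~\ref{lem:union} hold, then $\D_f^\cC(\nu_n\Vert\nu)\to0$ almost surely.
\item If $I_1(f)=\infty$ and $\cC$ contains an infinite strictly decreasing sequence of sets, then there is a discrete $\nu$ with $\limsup_n\D_f^\cC(\nu_n\Vert\nu)=\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $f$ is superlinear, and we check condition \ref{it:mom} of Theorem~\ref{thm:main}. In (a), $\delta(X_1)$ is stochastically larger than $U_1/d$, so $\int W\,\d\nu\le\int_0^1w_f(u/d)\,\d u\le d\,I_1(f)$. In (b), let $A_1\supsetneq A_2\supsetneq\cdots$ lie in $\cC$, and let $\nu$ give mass $2^{-k}$ to a point $x_k\in A_k\setminus A_{k+1}$. Then $\delta(x_k)\le\nu(A_k)=2^{1-k}$, and $\int W\,\d\nu=\infty$ by \eqref{eq:geom}.
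\end{proof}

For other classes the threshold reflects the geometry of $\cC$ and $\nu$. In the examples below we use that $w_f(u)\asymp\log(e/u)$ for the Kullback--Leibler divergence, and that $w_f(u)\asymp u^{-1+1/p}$ if $f(t)\asymp t^p$ at infinity with $p>1$. Here $\asymp$ denotes equality up to bounded positive factors.

\begin{example}[Orthants]
Let $\cC$ consist of the orthants $\prod_{i=1}^d(-\infty,a_i]$ in $\mathbb{R}^d$, and let $\nu$ be a product of atomless measures. Then $\delta(X_1)$ is distributed as $U_1\cdots U_d$. By Lemma~\ref{lem:test}, $\D_f^\cC(\nu_n\Vert\nu)\to0$ almost surely if and only if $I_d(f)<\infty$. For $f(t)\asymp\exp(t^a)$ this means $a<1/d$.
\end{example}

\begin{example}[Half-spaces]
Let $\cC$ consist of the closed half-spaces in $\mathbb{R}^d$, and let $\nu$ be uniform on the unit ball. The depth of $x$ is the measure of a cap of height $1-\lvert x\rvert$, so $\delta(x)\asymp(1-\lvert x\rvert)^{(d+1)/2}$. The Kullback--Leibler divergence therefore tends to zero almost surely in every dimension. For $f(t)\asymp t^p$ the criterion is $p(d-1)<d+1$. Thus the $\chi^2$-divergence tends to zero on the disc, while it is almost surely unbounded on the three-dimensional ball. For the uniform measure on a circle, $\delta=0$ on the support and convergence fails for every superlinear $f$.
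\end{example}

\begin{example}[Countable alphabets]
Let $\cX$ be countable, $\cC=2^\cX$, and $p_x=\nu(\{x\})>0$. Here \eqref{eq:GC} holds by Scheff\'e's lemma, and $\delta(x)=p_x$. So for superlinear $f$, the usual $f$-divergence satisfies
\[
\D_f(\nu_n\Vert\nu)\to0\text{ almost surely}\quad\Longleftrightarrow\quad\sum_x\frac1{f^{-1}(1/p_x)}<\infty .
\]
This replaces the boundedness assumption in \cite[Example~6.6]{WL} by an exact condition. Two special cases are familiar. For the Kullback--Leibler divergence the condition is finite entropy (compare \cite{AK}). For $\chi^2$ it is $\sum_x\sqrt{p_x}<\infty$, the moment condition in the strong law of large numbers in Hilbert space.
\end{example}

\section{Rate of convergence over rays}\label{sec:rate}

We now prove \eqref{eq:introrate}, in the more precise form of Theorem~\ref{thm:rate}. There are two main steps. Proposition~\ref{prop:local} shows that only values of $\gamma$ near $1$ matter, and Proposition~\ref{prop:KL} settles the Kullback--Leibler case. Put
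\[
h_n(\gamma)\coloneqq\sup_{0\le t\le1}\bigl(F_n(t)-\gamma t\bigr)-(1-\gamma)_+,\qquad D_n(f)\coloneqq\int h_n\,\d m_f .
\]
By \eqref{eq:coupling}, $\D_f^\cR(\nu_n\Vert\nu)\le D_n(f)$, with equality for atomless $\nu$.

Let $\rho_n$ be the Grenander estimator, that is, the slope of the least concave majorant of $F_n$ on $[0,1]$. The supremum above does not change when $F_n$ is replaced by this majorant, so it equals $\int_0^1(\rho_n-\gamma)_+\,\d t$. As in Theorem~\ref{thm:agree}, we get
\begin{equation}\label{eq:gren}
D_n(f)=\int_0^1f(\rho_n(t))\,\d t
\end{equation}
for every $f$ of the form \eqref{eq:taylor}. We write $f_0(t)=t\log t-t+1$ and
\[
L_n\coloneqq D_n(f_0)=\int_0^\infty h_n(\gamma)\,\frac{\d\gamma}\gamma .
\]
Since $(F_n(t))_n$ is a reverse martingale for the exchangeable filtration, $(h_n(\gamma))_n$ and $(L_n)_n$ are nonnegative reverse submartingales. (The integrability of $L_n$ follows from Lemma~\ref{lem:mgf}.) So Doob's inequalities apply to their suprema over $n\ge N$.

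\begin{lemma}\label{lem:second}
For $0<\eta<1$ there is a constant $C$ such that $\E(nh_n(\gamma))^2\le C/\gamma$ for all $n$, whenever $\gamma\ge1+\eta$ or $\gamma=1-\eta$.
\end{lemma}

\begin{proof}
Let $q=e^{1-1/\gamma}/\gamma$, which is less than $1$ for $\gamma\ne1$. We use Markov's inequality with the bound $\E\gamma^B\le\exp((\gamma-1)\E B)$ for binomial $B$. Let $x\ge0$.

Suppose $\gamma\ge1+\eta$. If $nh_n(\gamma)>x$, then for some integer $k$ with $x<k\le n$ the interval $[0,k/(\gamma n)]$ contains at least $k$ sample points. For given $k$ this has probability at most $q^k$. Hence $\E(nh_n(\gamma))^2\le\sum_kk^2q^k$. This is at most $C/\gamma$, since $q\le e/\gamma$ and $q$ decreases in $\gamma>1$.

Suppose $\gamma=1-\eta$. If $nh_n(\gamma)>x$, then by \eqref{eq:Hlow} there is an integer $k\ge0$ such that $s=(k+x)/(\gamma n)<1$ and $(1-s,1]$ contains at most $k$ sample points. For given $k$ this has probability at most $q^ke^{-\eta x}$. So $\PP(nh_n(\gamma)>x)\le e^{-\eta x}/(1-q)$.
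\end{proof}

Let $J(f)\coloneqq\int_1^\infty t^{-3}f(t)\,\d t$. By \eqref{eq:taylor}, $2J(f)=\int_{(1,\infty)}\gamma^{-1}\,\d m_f(\gamma)$. For superlinear $f$ and $0<\eta<1$, we will use the quantile function
\begin{equation}\label{eq:kappa}
\kappa(y)\coloneqq\min\bigl\{\gamma>1+\eta:m_f((1+\eta,\gamma])\ge y\bigr\},\qquad y>0 .
\end{equation}
It is nondecreasing and carries Lebesgue measure to the restriction of $m_f$ to $(1+\eta,\infty)$. Thus $J(f)<\infty$ if and only if $\int_0^\infty\d y/\kappa(y)<\infty$.

\begin{proposition}[Localization]\label{prop:local}
Let $f\in\cF$ with $f(0)<\infty$ and $J(f)<\infty$. Then for $0<\eta<1$, almost surely,
\[
\frac n{\log n}\int_{\{\lvert\gamma-1\rvert>\eta\}}h_n(\gamma)\,\d m_f(\gamma)\to0 .
\]
\end{proposition}

\begin{proof}
Let $M_j(\gamma)=2^j\max\{h_n(\gamma):2^j\le n\le2^{j+1}\}$. It suffices to show that the integral of $M_j$ over $\{\lvert\gamma-1\rvert>\eta\}$ is $o(j)$. By Doob's inequality, $\E M_j(\gamma)^2\le4C/\gamma$ for the values of $\gamma$ in Lemma~\ref{lem:second}. In particular $\sum_j\E(M_j(1\pm\eta)/j)^2<\infty$, so $M_j(1\pm\eta)=o(j)$ almost surely. By Lemma~\ref{lem:H} and \eqref{eq:ends},
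\[
\int_{(0,1-\eta)}M_j\,\d m_f\le\frac{f(0)}{1-\eta}M_j(1-\eta),\qquad\int_{(1+\eta,\infty)}M_j\,\d m_f\le f'(\infty)M_j(1+\eta).
\]
It remains to treat the second integral for superlinear $f$. It equals $\int_0^\infty M_j(\kappa(y))\,\d y$.

For $2^j\le n\le2^{j+1}$ we have $F_n\le2F_{2^{j+1}}$, so \eqref{eq:daniels} gives $\PP(M_j(\kappa(j))>0)\le2/\kappa(j)$. These probabilities are summable. Hence, almost surely, the integral equals $Y_j\coloneqq\int_0^jM_j(\kappa(y))\,\d y$ for all large $j$. Put $b_i=\int_{i-1}^i\kappa(y)^{-1/2}\,\d y$. By the inequalities of Minkowski, Hardy, and Cauchy--Schwarz, in this order,
\[
\sum_{j\ge1}\frac{\E Y_j^2}{j^2}\le4C\sum_{j\ge1}\Bigl(\frac{b_1+\dots+b_j}j\Bigr)^2\le16C\sum_{i\ge1}b_i^2\le16C\int_0^\infty\frac{\d y}{\kappa(y)}<\infty .
\]
So $Y_j=o(j)$ almost surely.
\end{proof}

Next we need a classical description of convex minorants, which goes back to Sparre Andersen \cite{SA}; see \cite[Theorems~1, 2, and 4]{APRU}. Let $(S_k)$ be a random walk from $0$ whose steps are independent with a common continuous distribution. Let $(k_i,G_i)$ be the lengths and increments of the faces of its greatest convex minorant on $[0,n]$. As an unordered collection, these pairs have the following law: the $k_i$ are the cycle lengths of a uniform random permutation of $n$ letters, and given these, the $G_i$ are independent copies of $S_{k_i}$. An equivalent representation is the basis of \cite{GP}, and generating functions are applied to it in \cite{Groeneboom}.

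\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $\theta<1$ and $\beta=(1-\theta)^{-1/2}$. Then $\E e^{\theta nL_n}=O(n^{\beta-1})$.
\end{lemma}

\begin{proof}
Take standard exponential steps. We may realize the order statistics of $U_1,\dots,U_n$ as $S_k/S_{n+1}$, $1\le k\le n$, and they are independent of $S_{n+1}$. A face $(k_i,G_i)$ corresponds to an interval of length $G_i/S_{n+1}$ on which $\rho_n=k_iS_{n+1}/(nG_i)$. To the right of the sample, $\rho_n=0$. By \eqref{eq:gren},
\[
nL_n=\sum_ik_i\log\frac{k_iS_{n+1}}{nG_i}.
\]
Let $\ell(k,x)=k\log(k/x)-k+x$. Since $\sum_ik_i=n$ and $\sum_iG_i=S_n$,
\begin{equation}\label{eq:split}
nL_n+\ell(n,S_{n+1})=\sum_i\ell(k_i,G_i)+(S_{n+1}-S_n).
\end{equation}
On each side of \eqref{eq:split} the two terms are independent. Evaluating a gamma integral gives
\[
v_k\coloneqq\E e^{\theta\ell(k,S_k)}=\E e^{\theta\ell(k,S_{k+1})}=\frac{(k/e)^{\theta k}\,\Gamma((1-\theta)k)}{(1-\theta)^{(1-\theta)k}\,\Gamma(k)}=\beta e^{r((1-\theta)k)-r(k)},
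\]
where $r$ is the remainder in Stirling's formula $\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^{r(x)}$. Recall that $r$ is decreasing and $0<r(x)<1/(12x)$. From \eqref{eq:split} and the cycle index formula,
\[
\E e^{\theta nL_n}=\frac{a_n}{(1-\theta)v_n},\qquad\text{where}\quad\sum_{n\ge0}a_nz^n=\exp\Bigl(\sum_{k\ge1}\frac{v_kz^k}k\Bigr).
\]
As $v_n\to\beta$, it suffices to bound $a_n$. The coefficients $c_n$ of $(1-z)^{-\beta}$ are $O(n^{\beta-1})$. If $\theta\le0$, then $v_k\le\beta$ and so $a_n\le c_n$. If $\theta>0$, then $0\le v_k-\beta=O(1/k)$. So the generating function is $(1-z)^{-\beta}$ times a series with nonnegative summable coefficients. In this case $c_n$ is increasing, and $a_n=O(c_n)$ follows.
\end{proof}

\begin{proposition}[Kullback--Leibler rate]\label{prop:KL}
Almost surely, $nL_n/\log n\to1/2$.
\end{proposition}

\begin{proof}
Fix $0<\tau<1/100$ and let $N_j=\lceil(1-\tau)^{-j}\rceil$.

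\textsc{Step (i):} We prove convergence along $(N_j)$ and the upper bound. In Lemma~\ref{lem:mgf} we have $\beta-1=\theta/2+O(\theta^2)$. Given $\varepsilon>0$, apply Doob's inequality to $(e^{\theta NL_n})_{n\ge N}$ with a small $\theta>0$, and Markov's inequality to $e^{\theta NL_N}$ with a small $\theta<0$. We obtain $a>0$ with
\[
\PP\Bigl(\sup_{n\ge N}NL_n>(\tfrac12+\varepsilon)\log N\Bigr)+\PP\Bigl(NL_N<(\tfrac12-\varepsilon)\log N\Bigr)=O(N^{-a}).
\]
This is summable along $(N_j)$. So almost surely
\begin{equation}\label{eq:subseq}
\frac{N_jL_{N_j}}{\log N_j}\to\frac12,\qquad\limsup_{n\to\infty}\frac{nL_n}{\log n}\le\frac1{2(1-\tau)} .
\end{equation}

\textsc{Step (ii):} We extend the lower bound to all $n$. For a bounded function $z$ on $[0,1]$ with $z(0)=z(1)=0$, let
\[
\Lambda(z,s)=\sup_{0\le t\le1}\bigl(z(t)-st\bigr)-(-s)_+\ge0,\qquad Q(z,b)=\int_{-b}^b\Lambda(z,s)\,\d s .
\]
Both are convex in $z$. For $Z_n(t)=n(F_n(t)-t)$ we have $\Lambda(Z_n,n(\gamma-1))=nh_n(\gamma)$. Hence, for $0<b\le n$,
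\begin{equation}\label{eq:Q}
Q(Z_n,b)=n^2\int_{1-b/n}^{1+b/n}h_n(\gamma)\,\d\gamma\le(1+b/n)\,n^2L_n .
\end{equation}
Write $N=N_j$ and $b=N_j-N_{j-1}$, so that $b/N\to\tau$. Let $N-b\le n\le N$ and $\lambda=\sqrt\tau$. Integrating the inequality $\Lambda(Z_N,s)\le\Lambda(Z_n,(1-\lambda)s)+\Lambda(Z_N-Z_n,\lambda s)$ over $\lvert s\rvert\le b$ gives
\begin{equation}\label{eq:triangle}
Q(Z_N,b)\le\frac{Q(Z_n,b)}{1-\lambda}+\frac{Q(Z_N-Z_n,b)}\lambda .
\end{equation}
By \eqref{eq:subseq} and Proposition~\ref{prop:local} for $f_0$, almost surely for large $j$,
\[
Q(Z_N,b)\ge(1-\tau)N^2\int_{1-\tau/2}^{1+\tau/2}h_N(\gamma)\,\frac{\d\gamma}\gamma=\Bigl(\frac{1-\tau}2+o(1)\Bigr)N\log N .
\]
To bound the last term of \eqref{eq:triangle}, note that $(Z_N-Z_{N-k})_{0\le k\le b}$ is a martingale whose final value is distributed as $Z_b$. So $\exp(Q(Z_N-Z_{N-k},b)/(4b))$ is a submartingale in $k$. By \eqref{eq:Q} and Lemma~\ref{lem:mgf}, its final mean is at most $\E e^{bL_b/2}=O(b^{\sqrt2-1})$. Doob's inequality yields
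\[
\PP\Bigl(\max_{N-b\le n\le N}Q(Z_N-Z_n,b)>4b\log b\Bigr)=O(b^{\sqrt2-2}),
\]
which is summable in $j$. The last term of \eqref{eq:triangle} is thus almost surely at most $(4\sqrt\tau+o(1))N\log N$, uniformly in $n$. Finally $b/n\le2\tau$ for large $j$, and $N\log N\ge n\log n$. So \eqref{eq:Q} and \eqref{eq:triangle} give
\[
\liminf_{n\to\infty}\frac{nL_n}{\log n}\ge\frac{1-\sqrt\tau}{1+2\tau}\Bigl(\frac{1-\tau}2-4\sqrt\tau\Bigr).
\]
Let $\tau\downarrow0$ along a sequence, here and in \eqref{eq:subseq}.
\end{proof}

We can now complete the answer to Question~\ref{q}. The hypothesis at $t=1$ below holds with $c=f''(1)/2$ whenever $f''(1)$ exists.

\begin{theorem}[Exact rate over rays]\label{thm:rate}
Let $f\in\cF$ with $f(0)<\infty$, and suppose that $f(t)/(t-1)^2\to c\in[0,\infty)$ as $t\to1$. If $\nu$ is atomless, then almost surely
\[
\liminf_{n\to\infty}\frac{n\D_f^\cR(\nu_n\Vert\nu)}{\log n}=c,\qquad
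\limsup_{n\to\infty}\frac{n\D_f^\cR(\nu_n\Vert\nu)}{\log n}=
\begin{cases}c&\text{if }\int_1^\infty t^{-3}f(t)\,\d t<\infty,\\ \infty&\text{otherwise.}\end{cases}
\]
When the integral is finite, the upper limit is almost surely at most $c$ for every $\nu$.
\end{theorem}

\begin{proof}
It suffices to prove the displayed statements for $D_n(f)$.

Suppose first that $J(f)<\infty$. Given $\varepsilon>0$, choose $0<\eta<1/2$ such that $\lvert f-2cf_0\rvert\le\varepsilon f_0$ on $[1-2\eta,1+2\eta]$. Let $g=f+(2c+1)f_0$, and define $g_\eta$ by \eqref{eq:taylor} with $m_g$ restricted to $\{\lvert\gamma-1\rvert>\eta\}$. Then
\[
g(t)-g_\eta(t)\le m_g([1-\eta,1+\eta])\,\lvert t-1\rvert .
\]
The convex function $g_\eta$ vanishes at $1$ and is positive at $1\pm2\eta$, so it is at least a positive multiple of $\lvert t-1\rvert$ for $\lvert t-1\rvert\ge2\eta$. Hence $g\le C'g_\eta$ there for some constant $C'$, and $\lvert f-2cf_0\rvert\le\varepsilon f_0+C'g_\eta$ on all of $[0,\infty)$. By \eqref{eq:gren},
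\[
\lvert D_n(f)-2cL_n\rvert\le\varepsilon L_n+C'\int_{\{\lvert\gamma-1\rvert>\eta\}}h_n\,\d m_g .
\]
Since $\varepsilon$ is arbitrary, Propositions~\ref{prop:local} and \ref{prop:KL} give $nD_n(f)/\log n\to c$ almost surely.

Now suppose that $J(f)=\infty$, so that $f$ is superlinear. For $K>1$, let $f_K\in\cF$ correspond to the restriction of $m_f$ to $(0,K]$. The first case applies to $f_K$, and $D_n(f)\ge D_n(f_K)$, so the lower limit is at least $c$. By \eqref{eq:daniels}, $D_n(f)=D_n(f_K)$ with probability at least $1-1/K$. Thus $nD_n(f)/\log n\to c$ in probability, hence almost surely along a subsequence, and the lower limit equals $c$.

For the upper limit, take $\kappa$ from \eqref{eq:kappa} with $\eta=1/2$. Fix $a>0$ and let $\gamma_n=\kappa(a\log n)$ for $n\ge2$. Since $\int_0^\infty\d y/\kappa(y)=\infty$, comparison with the integral gives $\sum_n1/(n\gamma_n)=\infty$. By the second Borel--Cantelli lemma, almost surely $U_n\le1/(2n\gamma_n)$ for infinitely many $n$. For these $n$ we have $nh_n(\gamma)\ge1-\gamma nU_n\ge1/2$ on $(1,\gamma_n]$, and so
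\[
nD_n(f)\ge\tfrac12\,m_f((1,\gamma_n])\ge\tfrac a2\log n .
\]
As $a$ is arbitrary, the upper limit is infinite.
\end{proof}

\section{Conclusion}

For $f(0)<\infty$, almost sure convergence in $f$-divergence over a class can fail in only two ways. The class may be too rich, in which case convergence already fails in total variation. Or a single observation may, infinitely often, fall in a set of the class whose measure is too small for the growth of $f$. Over rays the second effect accounts for both of our thresholds: $I_1(f)<\infty$ for convergence, and $J(f)<\infty$ for the rate $(\log n)/n$. We have not determined the exact rate for other classes, nor a criterion for convergence in probability over a general class. Corollary~\ref{cor:rays} shows that such a criterion must differ from the almost sure one.

\end{document}
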